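\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\kl}{{\rm kl}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\G}{{\cal G}}

\begin{document}
\title{Estimating the Number of Defectives by Adaptive Monte Carlo Group Testing:\\ The Second-Order Term and the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Among $n$ items at most $d$ are defective, and $d$ is unknown. We consider adaptive group testing algorithms that estimate the number of defectives within a factor of $1\pm\epsilon$ with failure probability at most $\delta$, where $\epsilon\le1/2$ and $\delta\le1/4$. Let $R=\epsilon^{-2}\ln(1/\delta)$ and let $C$ be a large absolute constant. For $\max\{C,R^2\}\le d\le n$, we show that the optimal expected number of queries is
$$(1-\delta)\log\log d+\Theta\left(\frac1{\epsilon^2}\log\left(\frac1\delta+\epsilon^2\log\log d\right)\right).$$
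For $CR\le d\le\log\log n-3$, we show that the optimal worst-case number of queries is exactly $d+1$.
\end{abstract}

\section{Introduction}
A group testing algorithm is given $n$ items and has to learn about a hidden subset $I$, whose members are called defective. It may query any set $Q$ of items, and it is told only whether $Q$ meets $I$.

The model goes back to Dorfman's work on blood screening~\cite{D43}. In prevalence studies~\cite{T62} the object of interest is the number $|I|$ rather than the set $I$. The same question arises when one counts RFID tags~\cite{CZY13} or the stations of a radio network~\cite{BKKPW16}.

An algorithm is {\it adaptive} if it sees each answer before it chooses the next query. Bshouty, Bshouty-Hurani, Haddad, Hashem, Khoury and Sharafy~\cite{B18} studied four types of adaptive algorithms that estimate $|I|$ within a factor of $1\pm\epsilon$. Their bounds for deterministic and Las Vegas algorithms agree up to an additive $O(|I|)$. Their bounds for Monte Carlo algorithms leave gaps, both for the expected and for the worst-case number of queries, even when $\epsilon$ and the failure probability are constants. We prove lower bounds that show how far these two results can be improved, and we give algorithms that meet them.

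\subsection{Previous and New Results}
Throughout, $0<\epsilon\le1/2$ is the accuracy, $0<\delta\le1/4$ is the failure probability, and $d$ is a bound on $|I|$ that the algorithm does not know. We write
$$R=\frac1{\epsilon^2}\ln\frac1\delta,\qquad S(d)=\frac1{\epsilon^2}\ln\left(\frac1\delta+\epsilon^2\log\log d\right).$$
The letters $c,C$ denote positive absolute constants, which may change from one statement to another.

\subsubsection{The expected number of queries.}
Falahatgar et al.~\cite{F16} gave an algorithm with leading term $2\log\log d$ and proved the lower bound $(1-\delta)\log\log d$. For any constant $a>1$, Bshouty et al.~\cite{B18} obtained the upper bound
$$(1-\delta+\delta^a)\log\log d+O(\sqrt{\log\log d})+O(R)+\tilde O(\log(1/\delta)).$$
They also proved the lower bound $\Omega(\epsilon^{-1}\log(1/\delta))$ in a range of $\delta$. In related radio models, Brandes et al.~\cite{BKKPW16} gave the upper bound $O(\log\log d+R)$, and Chen, Zhou and Yu~\cite{CZY13} gave a lower bound of order $\log\log d+1/(\epsilon^2\log(1/\epsilon))$ for constant~$\delta$.

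We show that for $\max\{C,R^2\}\le d\le n$ the optimum is
$$(1-\delta)\log\log d+\Theta(S(d))$$
(Theorems~\ref{LE} and~\ref{UE}). For fixed $\epsilon,\delta$ and $d\to\infty$, the second term is therefore $\Theta(\epsilon^{-2}\log\log\log d)$. The summary table of~\cite{B18} shortens their upper bound to $(1-\delta)\log\log d+O(R)$. Our lower bound shows that no algorithm achieves this shortened bound.

\subsubsection{The worst-case number of queries.}
Here the bounds of~\cite{B18} have leading terms $\log\log d$ from below and $\log\log n$ from above. The first version of~\cite{B18} asks for a proof of an $\Omega(d)$ lower bound as $n\to\infty$.\footnote{That version also states an upper bound with leading terms $\log^*n+\log\log d$, which the revised version replaces by $\log\log n$. Theorem~\ref{LW} rules out the earlier bound.} An estimate within a factor of $8$ can be found with $O(d+\log d\log(1/\delta))$ queries~\cite{B20}.

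A short argument gives the lower bound $\min\{d+1,\log\log n-2\}$, which settles this open problem (Theorem~\ref{LW}). More surprisingly, $d+1$ is exact. One algorithm asks at most $\max\{d+1,CR\}$ queries on every run, for all $d$ (Theorem~\ref{UD}). So once $d\ge CR$, accuracy and confidence do not cost even one further query. The table collects the main bounds.

\begin{center}\small
\begin{tabular}{l|c|c}
Queries & Range & Optimum\\ \hline\hline
Expected & $\max\{C,R^2\}\le d\le n$ & $(1-\delta)\log\log d+\Theta(S(d))$\\ \hline
Worst case & $CR\le d\le\log\log n-3$ & $d+1$\\ \hline
Worst case & $CR\le d\le n$, $n\ge R^2$ & $\min\{d+1,\ \log\log n+\Theta(R)\pm O(1)\}$\\ \hline
\end{tabular}
\end{center}

These optima are attained by different algorithms, and this cannot be avoided. For fixed $\epsilon,\delta$ and $n\to\infty$, a single algorithm can have worst-case complexity $\rho\min\{d,\log\log n\}+o(\log\log n)$ for all $d$ if $\rho>\rho^*=1.2938\ldots$, and cannot if $\rho<\rho^*$ (Theorems~\ref{LR} and~\ref{UR}). Moreover, an algorithm with worst-case complexity $\max\{d+1,CR\}$ for all $d$ asks $(1/\delta)^{\Omega(1/\epsilon)}\cdot\Omega(\log d)$ queries in expectation when $d$ is large in terms of $R$. This is tight up to the constants (Theorems~\ref{LP} and~\ref{UD}).

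\subsubsection{Methods.}
The factor $1-\delta$ is obtained in~\cite{B18} by giving up at the start with probability close to $\delta$. This leaves a small probability $\eta$ for errors at the end of a long run. We show that every algorithm pays twice for its value of $\eta$. The long erroneous runs waste $\Omega(\eta\log\log d)$ queries, and keeping them so rare takes $\Omega(\epsilon^{-2}\log(1/\eta))$ queries. The main point is that the second cost is {\it added} to the leading term. We prove this with a divergence bound for arbitrary overlapping adaptive queries (Lemma~\ref{div}), which implies that the first $\log\log d$ queries say almost nothing about the fine value of $|I|$.

The fact that a fixed query is informative at only a few scales underlies the non-adaptive lower bounds in~\cite{BH23,B26}. Giving up at the start is also used in variable-length feedback coding~\cite{PPV11}, where Yavas~\cite{Y26} recently proved that an analogous logarithmic second-order term is necessary. That result concerns memoryless channels, and we do not use it.

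\section{Definitions and Preliminary Results}
This section fixes the model and proves three lemmas for the lower bounds.

\subsection{Notations and Definitions}
The set of items is $[n]=\{1,\ldots,n\}$, $n\ge2$. A query $Q$ is {\it positive}, with answer $1$, if $Q\cap I\ne\emptyset$. Otherwise it is {\it negative}, with answer $0$. We use $\log$ for base $2$ and $\ln$ for base $e$, and $x^+=\max\{x,0\}$. The Kullback--Leibler divergence, in base $e$, is $\KL$, and $\kl(a,a')$ is the divergence between Bernoulli distributions with means $a$ and $a'$. The constants hidden in $O,\Omega,\Theta$ in our results are absolute.

A deterministic algorithm is a finite binary tree. Its nodes are the strings of answers that occur for some $I$. A node $u$ has depth $|u|$ and contains $\wt(u)$ ones. An internal node $u$ carries a query $Q_u$, and a leaf carries an output. Let $Z_u$ be the union of the negative queries on the way to $u$. Then $I$ reaches $u$ if and only if $I$ misses $Z_u$ and $I\setminus Z_u$ meets every positive query on the way to $u$.

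\subsection{Type of Algorithms}
A randomized algorithm $A$ draws a seed $r$ and runs a deterministic algorithm $A(r)$. We call $A$ an {\it estimator} if, for every $I\subseteq[n]$, its output lies between $(1-\epsilon)|I|$ and $(1+\epsilon)|I|$ with probability at least $1-\delta$. It may depend on $n,\epsilon,\delta$. We allow real outputs. To get an integer, use accuracy $\epsilon/2$ and round, which at most doubles the error.

Let $q(I,r)$ be the number of queries that $A(r)$ asks on $I$. The two Monte Carlo measures of~\cite{B18} are the {\it worst-case complexity} and the {\it expected complexity},
$$W_A(d)=\max_{|I|\le d}\ \sup_r\ q(I,r),\qquad E_A(d)=\max_{|I|\le d}\ \E_r[q(I,r)].$$
Both are defined for all integers $d\ge0$ and are nondecreasing.

\subsection{Preliminary Results}
\begin{lemma}\label{wit}
Every internal node $u$ of every tree $A(r)$ satisfies $|u|<W_A(\wt(u))$. Every leaf $v$ satisfies $|v|\le W_A(\wt(v))$.
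\end{lemma}
\begin{proof}
Let $I$ reach a node $u$. Choose one item of $I$ from each positive query on the way to $u$. The chosen set has at most $\wt(u)$ items and also reaches $u$. On this set $A(r)$ asks $|u|$ queries, and at least one more if $u$ is internal.\qed
\end{proof}

The next lemma is the counting argument of~\cite{B18}.

\begin{lemma}\label{leaves}
If $A$ is an estimator, then some tree $A(r)$ has at least $(\log n)/4$ leaves.
\end{lemma}
\begin{proof}
There are at least $(\log n)/2$ sets $[4^i]\subseteq[n]$, $i\ge0$, and no output is correct for two of them. By averaging, some $A(r)$ is correct on at least $3/4$ of them.\qed
\end{proof}

Fix $d\le n$. Let $\mu_\lambda$ be the distribution on subsets of $[d]$ that includes each item independently with probability $1-e^{-\lambda}$. Fix also a deterministic algorithm. Let $P_\lambda(u)$ be the probability that $I\sim\mu_\lambda$ reaches $u$, and write $P_\lambda$ for the resulting distribution on leaves. Put
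$$s_u=|(Q_u\cap[d])\setminus Z_u|,\qquad f(x)=\min\{x,e^{-x}\}.$$

\begin{lemma}\label{div}
For all $\lambda,\alpha>0$,
$$\KL\left(P_\lambda\,\|\,P_{(1+\alpha)\lambda}\right)\le2\alpha^2\sum_{u\ {\rm internal}}P_\lambda(u)\,f(\lambda s_u/2).$$
\end{lemma}
\begin{proof}
Write $I=I_0\cup I_1$ with $I_0,I_1$ independent and $I_0\sim\mu_{\lambda/2}$. Taking $I_1\sim\mu_{\lambda/2}$ gives $I\sim\mu_\lambda$, and taking $I_1\sim\mu_{(1+2\alpha)\lambda/2}$ gives $I\sim\mu_{(1+\alpha)\lambda}$. Let $a$ and $a'$ be the probabilities that a given item of $[d]$ is in $I_1$ in the two cases. Probabilities and expectations below refer to the first case.

Consider a simulator that sees $I_0$ and can {\it inspect} an item to learn whether it is in $I_1$. If it is, the item is {\it found}. At a node $u$, the simulator answers $1$ if $Q_u$ contains an item of $I_0$ or an item found earlier. Otherwise it inspects the uninspected items of $Q_u\cap[d]$ in increasing order. It stops and answers $1$ as soon as it finds an item, and it answers $0$ if it finds none. All its answers are correct, so the leaf is a function of $I_0$ and of the outcomes of the inspections.

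Let $N$ be the number of inspections and $F$ the number of items found. Each inspection is a fresh Bernoulli trial, so $\E[F]=a\E[N]$. By data processing and the chain rule, the divergence in the lemma is at most
$$\E[N]\,\kl(a,a')=\E[F]\cdot\frac{\kl(a,a')}a.$$
The last fraction is the divergence between the geometric distributions with parameters $a$ and $a'$. These are obtained by rounding up exponential variables with rates $\lambda/2$ and $(1+2\alpha)\lambda/2$. So the fraction is at most the divergence between the two exponential distributions, which is $2\alpha-\ln(1+2\alpha)\le2\alpha^2$.

At most one item is found at each node. It remains to show that an item is found at $u$ with probability at most $P_\lambda(u)f(\lambda s_u/2)$. We bound this probability in two ways.

When the simulator arrives at $u$, it has inspected all of $Z_u\cap[d]$. It therefore makes at most $s_u$ inspections at $u$, each of which succeeds with probability $a\le\lambda/2$ given the past. This gives the bound $P_\lambda(u)\lambda s_u/2$.

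Next, an item is found at $u$ only if $I$ reaches $u$ and $I_0$ misses $Q_u\setminus Z_u$. Condition on $I\cap Z_u=\emptyset$. The indicators of $I_0$ and $I_1$ outside $Z_u$ remain independent. In these indicators, reaching $u$ is an increasing event. The event that $I_0$ misses $Q_u\setminus Z_u$ is decreasing and has probability $e^{-\lambda s_u/2}$. Harris's inequality~\cite{H60} states that, under a product measure, the probability that an increasing and a decreasing event both occur is at most the product of their probabilities. This gives the bound $P_\lambda(u)e^{-\lambda s_u/2}$.\qed
\end{proof}

\section{Lower Bounds}
We treat the expected complexity first, since the worst-case bounds reuse its hard distributions.

\subsection{Lower Bound for Monte Carlo Algorithms with Expected Complexity}\label{secLE}
\begin{theorem}\label{LE}
Let $A$ be an estimator and $R^2\le d\le n$. Then
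$$E_A(d)\ge(1-\delta)\log\log d+cS(d)-C.$$
\end{theorem}

The proof uses only inputs $I\subseteq[d]$, so the bound holds even if $A$ is told $d$. By Bernoulli's inequality,
\begin{equation}\label{bern}
\ln(1+x)\le\epsilon^{-2}\ln(1+\epsilon^2x)\qquad(x\ge0).
\end{equation}
Hence $S(d)\ge\ln(1+\log\log d)$, and the term $-C$ is absorbed once $d$ exceeds an absolute constant.

Let $d_0$ be a sufficiently large absolute constant. If $R^2\le d<d_0$, then $S(d)\le R+\log\log d$ is bounded and the theorem is trivial. So assume $d\ge\max\{d_0,R^2\}$, and put
$$\ell=\log\log d,\qquad t=\lfloor\ell\rfloor-4,\qquad M=2^t.$$
For $j\in[M]$ and $b\in\{0,1\}$ define
$$\lambda_{j,b}=(1+20\epsilon)^b\,16^{-j-1},\qquad m_{j,b}=d(1-e^{-\lambda_{j,b}}),$$
and let $G_{j,b}$ be the real interval $[m_{j,b}/(1+4\epsilon),\,(1+2\epsilon)m_{j,b}]$.

In {\it experiment $b$} we draw a seed $r$, a uniform $j\in[M]$ and $I\sim\mu_{\lambda_{j,b}}$. The outcome is $(r,j,v)$, where $v$ is the leaf of $A(r)$ that $I$ reaches. We write $\Pr_b,\E_b$ for this experiment and put $q=|v|$, so that $\E_b[q]\le E_A(d)$. Let $\G_b$ be the event that the output at $v$ lies in $G_{j,b}$.

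\begin{lemma}\label{hard}
The following hold for $b\in\{0,1\}$.
\begin{enumerate}
\item $\G_0\cap\G_1=\emptyset$ and $\Pr_b[\G_b]\ge1-\delta-\delta/\ell$. In particular, $\Pr_1[\G_0]\le1.2\delta$.
\item For given $r$ and $v$, at most one $j$ has $(r,j,v)\in\G_b$.
\item $\Pr_b[\G_b\mbox{ and }q\le i]\le2^{i-t}$ for every $i\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose two rates satisfy $(1+20\epsilon)\lambda\le\lambda'\le1/2$. The corresponding means satisfy
$$m'-m\ge de^{-1/2}(\lambda'-\lambda)\ge12\epsilon d\lambda\ge12\epsilon m.$$
Since $(1+2\epsilon)(1+4\epsilon)\le1+10\epsilon$, their intervals are disjoint. This applies to $G_{j,0},G_{j,1}$, and to $G_{j,b},G_{j',b}$ for $j\ne j'$. So $\G_0\cap\G_1=\emptyset$ and item 2 holds. Item 3 follows from item 2, because a tree has at most $2^i$ leaves of depth at most $i$ and each $j$ has probability $2^{-t}$.

Since $M\le(\log d)/16$, every mean $m=m_{j,b}$ is at least $d^{3/4}/32$. As $\sqrt d\ge R$, we get $\epsilon^2m\ge d^{1/4}\ln(1/\delta)/32$. By Chernoff's bound, $|I|$ differs from $m$ by more than $\epsilon m/2$ with probability at most
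$$2e^{-\epsilon^2m/12}\le2\delta^{d^{1/4}/384}\le\delta/\ell.$$
When it does not, every correct output lies in $G_{j,b}$. This proves item 1.\qed
\end{proof}

The next lemma says that, up to a constant number of queries, only the queries after the first $t$ help to tell the two experiments apart.

\begin{lemma}\label{late}
$\KL(\Pr_0\,\|\,\Pr_1)\le800\epsilon^2\left(3+\E_0[(q-t)^+]\right)$.
\end{lemma}
\begin{proof}
The pair $(r,j)$ has the same distribution in both experiments. By Lemma~\ref{div} with $\alpha=20\epsilon$, the divergence is at most $800\epsilon^2$ times
$$\E_r\Bigg[\sum_{u\ {\rm internal\ in}\ A(r)}\ \frac1M\sum_{j=1}^MP_{\lambda_{j,0}}(u)\,f(\lambda_{j,0}s_u/2)\Bigg].$$
For a node of depth less than $t$, bound $P_{\lambda_{j,0}}(u)$ by $1$. The number $s_u$ does not depend on $j$, the rates form a geometric sequence with ratio $1/16$, and $f(x)\le\min\{x,1/x\}$. So the sum over $j$ is at most $2\cdot16/15<3$. There are fewer than $M$ such nodes, and together they contribute at most $3$.

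For the other nodes, bound $f$ by $1$. Their contribution is at most the expected number of internal nodes of depth at least $t$ that are visited in experiment $0$. This number is $\E_0[(q-t)^+]$.\qed
\end{proof}

\noindent{\it Proof of Theorem~\ref{LE}.}
Let $B$ be the event that $\G_0$ holds and $q>t/2$, and let $\eta=\Pr_1[B]$. By Lemma~\ref{hard},
$$\Pr_0[B]\ge1-\delta-\delta/\ell-2^{-t/2}\ge0.7,\qquad\eta\le1.2\delta\le0.3.$$
Also $\eta>0$, since every $\mu_\lambda$ gives positive probability to every subset of $[d]$. By data processing,
$$\KL(\Pr_0\,\|\,\Pr_1)\ge\kl(\Pr_0[B],\eta)\ge0.7\ln(1/\eta)-\ln2\ge0.1\ln(1/\eta).$$
Lemma~\ref{late} now gives
\begin{equation}\label{tail}
\E_0[(q-t)^+]\ge\frac{\ln(1/\eta)}{8000\,\epsilon^2}-3.
\end{equation}
By items 1 and 3 of Lemma~\ref{hard}, for both values of $b$,
\begin{equation}\label{head}
\E_b\left[\min\{q,t\}\,{\bf 1}_{\G_b}\right]\ge\sum_{i=0}^{t-1}\left(1-\delta-\frac\delta\ell-2^{i-t}\right)\ge(1-\delta)\ell-7.
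\end{equation}

Put $\Gamma=E_A(d)-(1-\delta)\ell+10$. In experiment $0$, write $q=\min\{q,t\}+(q-t)^+$ and add (\ref{tail}) to (\ref{head}). This gives $\Gamma\ge\ln(1/\eta)/(8000\epsilon^2)$.

In experiment $1$, the event $B$ is disjoint from $\G_1$. It contributes at least $\eta t/2$ to $\E_1[q]$, in addition to (\ref{head}). This gives $\Gamma\ge\eta t/2\ge\eta\ell/4$.

Combining the two bounds and using $x\ge\ln(1+x)$,
$$8004\,\epsilon^2\Gamma\ge\ln\frac1\eta+\eta\epsilon^2\ell\ge\ln\left(\frac1\eta+\epsilon^2\ell\right)\ge\ln\left(\frac1\delta+\epsilon^2\ell\right)-\ln1.2.$$
The right side is at least $\epsilon^2S(d)/2$, so $\Gamma=\Omega(S(d))$.\qed

\subsection{Lower Bounds for Monte Carlo Algorithms in the Worst Case}
We give three bounds. The first concerns one value of $d$ at a time.

\begin{theorem}\label{LW}
Every estimator $A$ satisfies $W_A(d)\ge\min\{d+1,W_A(n)\}$ for all $d$, and $W_A(n)\ge\log\log n-2$. If $n\ge R^2$, then also
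$$W_A(n)\ge\log\log n+cR-C.$$
\end{theorem}
\begin{proof}
Let $k=W_A(d)$, and suppose that $k\le d$ and $k<W_A(n)$. Then some tree has an internal node $u$ of depth $k$. Since $\wt(u)\le d$, Lemma~\ref{wit} gives $k<W_A(d)$, a contradiction.

The second claim follows from Lemma~\ref{leaves}. It implies the third claim when $R$ is bounded by an absolute constant. So we may assume that $R>48000$ and $n\ge R^2\ge d_0$. Apply (\ref{tail}) with $d=n$. As $\eta\le1.2\delta$, we get $\E_0[(q-t)^+]\ge R/16000-3>0$. Hence some run asks at least $t+R/16000-3$ queries, and $t\ge\log\log n-5$.\qed
\end{proof}

The second bound shows that one estimator cannot meet Theorem~\ref{LW} at all values of $d$. For $\rho>1$ let
$$h(\rho)=\rho\log\rho-(\rho-1)\log(\rho-1).$$
This function is increasing. Let $\rho^*=1.2938\ldots$ be the solution of $h(\rho)=1$.

\begin{theorem}\label{LR}
Fix $\rho\ge1$ and $\beta>0$ with $\rho+\beta<\rho^*$. For all large $n$, no estimator satisfies $W_A(d)\le\rho\min\{d,\log\log n\}+\beta\log\log n$ for all $d$.
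\end{theorem}
\begin{proof}
Suppose that $A$ does. Put $\ell=\log\log n$ and $\sigma=\rho+\beta$, and fix a seed. By Lemma~\ref{wit}, every leaf $v$ has $|v|\le\rho\min\{\wt(v),\ell\}+\beta\ell$. So $|v|\le\sigma\ell$, and the number $z$ of zeros in $v$ is at most $(\sigma-1)\ell$.

A sequence of independent bits, each equal to $1$ with probability $1/\sigma$, starts with $v$ with probability
$$\sigma^{-|v|}(\sigma-1)^z\ge\sigma^{-\sigma\ell}(\sigma-1)^{(\sigma-1)\ell}=(\log n)^{-h(\sigma)}.$$
These events are disjoint for distinct leaves, so there are at most $(\log n)^{h(\sigma)}$ leaves. Since $h(\sigma)<1$, this contradicts Lemma~\ref{leaves}.\qed
\end{proof}

The third bound shows that the worst-case guarantee $d+1$ makes the expected complexity exponentially larger than the optimum.

\begin{theorem}\label{LP}
Let $K$ be a positive integer, and let $A$ be an estimator with $W_A(k)\le\max\{k+1,K\}$ for all $k$. If $\max\{d_0,R^2\}\le d\le n$ and $\log\log d\ge K+11$, then
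$$E_A(d)=\Omega\left((1/\delta)^{1/(40\epsilon)}\log d\right).$$
\end{theorem}
\begin{proof}
We use the experiments of Section~\ref{secLE}. Let $x=\ln(1/\delta)/(40\epsilon)$ and $T=Me^x/60$. Since $M\ge(\log d)/32$, we have $T\ge2^K$. By Lemma~\ref{wit}, an internal node of depth at least $K$ consists of ones only. So a tree has at most two nodes at each depth greater than $K$. It therefore has at most $2^K+2T\le3T$ leaves of depth at most $T$.

For a leaf $v$ let $z_v=|Z_v\cap[d]|$. Then $P_\lambda(v)=e^{-\lambda z_v}F_v(\lambda)$, where $F_v(\lambda)$ is the probability that $I\setminus Z_v$ meets all positive queries on the way to $v$. The function $F_v$ is nondecreasing. Let $H$ be the event that $\lambda_{j,0}z_v\ge x$. Outside $H$,
$$P_{\lambda_{j,0}}(v)\le e^{20\epsilon x}P_{\lambda_{j,1}}(v)=\delta^{-1/2}P_{\lambda_{j,1}}(v).$$
By Lemma~\ref{hard}, $\Pr_0[\G_0\setminus H]\le\delta^{-1/2}\Pr_1[\G_0]\le0.6$, and so $\Pr_0[\G_0\cap H]\ge0.1$.

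In $H$ we have $P_{\lambda_{j,0}}(v)\le e^{-x}$. By item 2 of Lemma~\ref{hard},
$$\Pr_0[\G_0\cap H\mbox{ and }q\le T]\le3Te^{-x}/M=0.05.$$
Thus $\Pr_0[q>T]\ge0.05$, and $E_A(d)\ge T/20$.\qed
\end{proof}

\section{Upper Bounds}
We now give algorithms that meet the four lower bounds. In the proofs of this section $d=|I|$. This suffices because all the claimed bounds are nondecreasing in~$d$.

\subsection{Two Procedures}
The first procedure turns a rough estimate into an accurate one. It has the role of the last two stages of~\cite{F16}, and it uses a random walk as in noisy binary search~\cite{FRPU94}. We include a proof because we need a bound that holds on every run.

\begin{lemma}\label{refine}
For $D>0$ and $0<\eta\le1/4$ there is a procedure {\bf Refine}$(D,\eta)$ that always asks $O(\epsilon^{-2}\ln(1/\eta))$ queries. If $\eta d\le D\le d/\eta$, it estimates $d$ within a factor of $1\pm\epsilon$ with probability at least $1-\eta$.
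\end{lemma}
\begin{proof}
A {\it $\Delta$-query} contains each item independently with probability $1-e^{-1/\Delta}$. It is negative with probability $e^{-d/\Delta}$. Start with $\Delta=D$ and make $T=\lceil C\ln(1/\eta)\rceil$ steps. In each step ask a fresh $\Delta$-query, double $\Delta$ if it is positive, and halve $\Delta$ if it is negative.

Call a step {\it wrong} if it doubles a value $\Delta\ge20d$ or halves a value $\Delta\le d/20$. Given the past, a step is wrong with probability at most $1/20$. By Azuma's inequality, for large $C$, with probability at least $1-\eta/2$ at most $T/10$ steps are wrong. Assume this.

Consider the number of halvings needed to bring $\Delta$ below $40d$. It starts at no more than $\log(1/\eta)$. It grows only in wrong steps, and then by at most one. It drops by one in every step from $\Delta\ge40d$ that is not wrong. So at most $\log(1/\eta)+T/5<T/2$ steps have $\Delta\ge40d$. By symmetry, fewer than $T/2$ steps have $\Delta\le d/40$. A median $\Delta^*$ of the $T$ values therefore lies between $d/40$ and $40d$.

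Now ask $O(\epsilon^{-2}\ln(1/\eta))$ fresh $\Delta^*$-queries. Let $\hat p$ be the fraction that are negative, and output $\Delta^*\ln(1/\hat p)$, or $0$ if $\hat p=0$. The mean $e^{-d/\Delta^*}$ of $\hat p$ lies in $[e^{-40},e^{-1/40}]$, so the output is correct if $\hat p$ is within $c\epsilon$ of its mean. By Hoeffding's inequality, this fails with probability at most $\eta/2$.\qed
\end{proof}

The rough estimate comes from a search over scales, as in~\cite{W86,F16}, using geometric levels as in~\cite{FM85}. Put each item independently into at most one of the sets $X_1,X_2,\ldots$, choosing $X_i$ with probability $16^{-i}$. {\it Level} $i\ge1$ is positive or negative according to the query $X_i$. Level $0$ is positive by convention. An integer $j\ge1$ is a {\it boundary} if level $j-1$ is positive, and either level $j$ is negative or $16^j\ge d$.

\begin{lemma}\label{level}
Let $d\ge1$ and $0<\theta\le1$. With probability at least $1-3\theta$, every boundary $j$ satisfies $\theta d\le16^j\le16d/\theta$.
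\end{lemma}
\begin{proof}
Level $i$ is positive with probability at most $d/16^i$. It is negative with probability at most $e^{-d/16^i}\le16^i/d$. Sum the first bound over the levels with $16^i>d/\theta$, and the second over those with $16^i<\theta d$. With probability at least $1-2\cdot\frac{16}{15}\theta$, all the former are negative and all the latter are positive. The claim follows.\qed
\end{proof}

\subsection{Upper Bound for Monte Carlo Algorithms with Expected Complexity}
Like the algorithm of~\cite{B18}, ours sometimes gives up on purpose. The difference is that it first learns $\log\log d$ approximately, by an unbounded search~\cite{BY76}, and only then chooses the probability of giving up.

\begin{theorem}\label{UE}
There is an estimator $A$ such that, for all $d\ge2$,
$$E_A(d)\le(1-\delta)\log\log d+O(S(d)).$$
\end{theorem}
\begin{proof}
Let $g(w)=1/\delta+\epsilon^2w$. The algorithm is as follows.
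\begin{enumerate}
\item Query $[n]$. If the answer is $0$, output $0$ and halt.
\item Query the levels $2^k$ for $k=0,1,2,4,8,\ldots$ until one is negative. If this happens for $k=0$, set $w=0$. Otherwise bisect between the last two values of $k$ to find $w$ such that level $2^{w-1}$ is positive and level $2^w$ is negative.
\item With probability $\delta-1/g(w)$, output $0$ and halt.
\item Bisect between the levels $\lfloor2^{w-1}\rfloor$ and $2^w$ to find a boundary $j$ with $2^{w-1}<j\le2^w$.
\item Output {\bf Refine}$(16^j,1/(1024\,g(w)))$.
\end{enumerate}
Assume $d\ge1$, and put $\ell=\log\log(2d)$ and $g_0=g(\ell)\ge4$. The levels determine $w$ and $j$, whether or not step 4 is executed.

We first bound the failure probability. Let ${\cal E}$ be the event of Lemma~\ref{level} with $\theta=1/(32g_0)$. It has probability at least $1-3/(32g_0)\ge0.97$. In ${\cal E}$ we have
$$d/(32g_0)\le16^j\le512g_0d.$$
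Then $4j$ and $\log(2d)$ differ by at most $\log(512g_0)$. Both are at least $1$, so they are within a factor of $10+\log g_0$ of each other. As $w+1<\log(4j)\le w+2$,
$$|w-\ell|\le2+\log(10+\log g_0)\le2g_0.$$
Since $\epsilon^2\le1/4$, it follows that $g_0/2\le g(w)\le3g_0/2$ in ${\cal E}$. So in ${\cal E}$ the hypothesis of Lemma~\ref{refine} holds in step 5, and that step fails with probability at most $1/(512g_0)$. Step 3 halts with probability $\delta-\E[1/g(w)]$. The total failure probability is therefore at most
$$\left(\delta-0.97\cdot\frac2{3g_0}\right)+\frac3{32g_0}+\frac1{512g_0}<\delta.$$

We now count the queries. Step 2 asks $O(\log(w+2))$ queries, and step 4 asks at most $w$. Given $w$, the expected total is at most
$$\left(1-\delta+\frac1{g(w)}\right)w+O(\log(w+2))+O(\epsilon^{-2}\ln g(w)).$$
By (\ref{bern}) and $w/g(w)\le\epsilon^{-2}$, this is at most $(1-\delta)w+C\epsilon^{-2}\ln g(w)$, which is an increasing concave function of $w$.

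Let $i^*$ be the highest positive level. Then $2^w\le2i^*+1$ and
$$\E[i^*]\le\sum_{i\ge1}\min\{1,2d/16^i\}=O(\log(2d)).$$
Jensen's inequality gives $\E[w]\le\log\E[2^w]\le\ell+O(1)$. Applying it once more, to the concave function above, proves the theorem.\qed
\end{proof}

\subsection{Upper Bounds for Monte Carlo Algorithms in the Worst Case}
Among pairwise disjoint queries at most $d$ are positive, whatever the seed. This gives a converse to Lemmas~\ref{wit} and~\ref{leaves}.

\begin{lemma}\label{tree}
Let ${\cal T}$ be a finite binary tree with $L\ge(\log U)/4$ leaves, in which every internal node has two children. There is a procedure {\bf Search}$({\cal T})$ that, if $d\le U$, estimates $d$ within a factor of $1\pm\epsilon$ with probability at least $1-\delta/2$. On every run, and for every $d$, it asks at most $|v|+O(R)$ queries, where $v$ is a leaf of ${\cal T}$ with $\wt(v)\le d$.
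\end{lemma}
\begin{proof}
Handle $d=0$ with the query $[n]$. Draw the $0$-child of each node on the left. Number the leaves $1,\ldots,L$ from left to right, and the internal nodes $1,\ldots,L-1$ in in-order. Walk down from the root, asking $X_i$ at internal node $i$. The sets $X_i$ are disjoint, so the leaf $v$ that is reached has $\wt(v)\le d$. Let $j$ be its number, and output {\bf Refine}$(16^j,\delta/192)$.

If $j>1$, the walk went right at node $j-1$. If $j<L$, it went left at node $j$. If $j=L$ and $d\le U$, then $16^j\ge d$. So $j$ is a boundary whenever $d\le U$. By Lemma~\ref{level} with $\theta=\delta/12$ and Lemma~\ref{refine}, the failure probability is then at most $\delta/4+\delta/192$.\qed
\end{proof}

Let {\bf Bounded}$(U)$ be this procedure for the complete tree of depth $\lceil\log\log U\rceil$. It always asks at most $\log\log U+O(R)$ queries.

\begin{theorem}\label{UR}
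There is an estimator with $W_A(n)\le\log\log n+O(R)$. For every fixed $\rho>\rho^*$ and all large $n$, there is an estimator with
$$W_A(d)\le\rho\min\{d,\log\log n\}+O(R)\quad\mbox{for all }d.$$
\end{theorem}
\begin{proof}
The first estimator is {\bf Bounded}$(n)$. For the second, let $\ell=\log\log n$. Grow ${\cal T}$ from the root, giving a node $u$ two children if and only if $|u|\le\rho\min\{\wt(u),\ell\}$. Every leaf $v$ has $|v|\le\rho\min\{\wt(v),\ell\}+1$. By Lemma~\ref{tree}, it suffices to show that ${\cal T}$ has at least $\log n$ leaves.

We use the cycle lemma. Let $T=\lfloor\rho\ell\rfloor$, and let $u$ be a string of length $T$ with $\lceil\ell\rceil$ ones. The numbers $\rho u_i-1$ have a nonnegative sum. Rotate $u$ so that it starts just after a position where the partial sum is smallest. All partial sums are then nonnegative, so the rotated string is a node of ${\cal T}$. Hence the number of nodes of depth $T$, and so the number of leaves, is at least
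$$\frac1T\binom{T}{\lceil\ell\rceil}=2^{h(\rho)\ell-o(\ell)}.$$
Since $h(\rho)>1$, this exceeds $\log n$ for large $n$.\qed
\end{proof}

To reach exactly $d+1$ queries there is no room for {\bf Refine}. By Lemma~\ref{wit}, a long run has to halt at its first negative answer. We therefore use queries that are very rarely negative, so that the position of the first negative answer is itself an accurate estimate.

\begin{theorem}\label{UD}
For every $n$ there is an estimator $A$ such that, for all $d\ge1$,
$$W_A(d)\le\max\{d+1,CR\}\qquad\mbox{and}\qquad E_A(d)\le(1/\delta)^{O(1/\epsilon)}\log(2d).$$
\end{theorem}
\begin{proof}
Let $\alpha=\epsilon/3$, $m=\lceil(10/\delta)^{2/\alpha}\rceil$ and $y=\ln m$. Define
$$p_i=\frac\alpha{4m}(1+\alpha)^{-i}\quad(i\ge0),\qquad d_1=\frac y{p_0},\qquad p=\frac\delta{2d_1},\qquad U=\frac2{\delta p}.$$
We use a set $Y$ and, for each $i\ge0$, a {\it block} of $m$ sets $Y_{i,1},\ldots,Y_{i,m}$. Each item independently joins at most one of these sets. It joins $Y$ with probability $p$ and each $Y_{i,k}$ with probability $p_i$. This is possible because $p+m\sum_ip_i=p+(1+\alpha)/4\le1$. The algorithm is as follows.
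\begin{enumerate}
\item Query $Y$. If it is negative, output {\bf Bounded}$(U)$ and halt.
\item Otherwise {\it scan}: query the sets of block $0$, then those of block $1$, and so on. Halt at the first negative answer. If it occurs in block $i$, output $y/p_i$.
\end{enumerate}

We first count the queries. Since $\log U=O(\epsilon^{-1}\log(1/\delta))$, the algorithm asks $O(R)$ queries when $Y$ is negative. When $Y$ is positive, all its queries are pairwise disjoint and all but the last are positive. So there are at most $d+1$ of them. The scan passes block $i$ with probability at most $\min\{1,dp_i\}$. It therefore enters $O(\alpha^{-1}\log(2d))$ blocks in expectation, and each costs at most $m$ queries. This proves both bounds.

Next we show that, for $d\ge d_1$, the scan fails with probability at most $\delta/2$. Here the scan is considered on its own, without conditioning on the answer to $Y$. Let $x_i=dp_i$, so that $x_0\ge y$. A set of block $i$ is negative with probability $(1-p_i)^d\le e^{-x_i}$.

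Among the blocks with $x_i>(1+\alpha)y$, the $k$-th from the end has $x_i>(1+k\alpha)y$. So these blocks contain a negative set with probability at most
$$\sum_{k\ge1}me^{-(1+k\alpha)y}=\sum_{k\ge1}m^{-k\alpha}\le2m^{-\alpha}.$$

Now let $i$ be the first block with $x_i\le y/(1+\alpha)$. Since $x_0\ge y$, it has $x_i>y/(1+\alpha)^2$. Let $N$ be the number of its negative sets. From $\ln(1-p_i)\ge-p_i-p_i^2$ and $x_ip_i\le yp_0\le1$ we get
$$\E[N]\ge me^{-x_i-1}\ge m^{\alpha/2}/e.$$
Two given sets of the block are both negative with probability $(1-2p_i)^d\le(1-p_i)^{2d}$. So the variance of $N$ is at most $\E[N]$. By Chebyshev's inequality, $\Pr[N=0]\le1/\E[N]\le em^{-\alpha/2}$.

Thus, except with probability at most $5m^{-\alpha/2}\le\delta/2$, the scan halts in a block $i$ with $y/(1+\alpha)^2<x_i\le(1+\alpha)y$. Its output $y/p_i=dy/x_i$ then lies between $d/(1+\alpha)$ and $(1+\alpha)^2d$, and is correct.

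Finally, we bound the failure probability of the whole algorithm in three cases.
\begin{itemize}
\item If $d<d_1$, it fails only if {\bf Bounded}$(U)$ fails or $Y$ is positive. The latter has probability at most $dp\le\delta/2$.
\item If $d_1\le d\le U$, it fails only if {\bf Bounded}$(U)$ fails or the scan fails.
\item If $d>U$, it fails only if the scan fails or $Y$ is negative. The latter has probability at most $e^{-dp}\le1/(Up)=\delta/2$.
\end{itemize}
In each case the two events have probability at most $\delta/2$ each.\qed
\end{proof}

Theorems~\ref{LE} and~\ref{UE} give the first row of the table in Section 1.1. Theorems~\ref{LW}, \ref{UR} and~\ref{UD} give the other two rows.

\end{document}
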